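\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\OBP}{\textup{[\textbf{OBP}]}}
\newcommand{\PBP}{\textup{[\textbf{PBP}]}}

\title{A Complexity Dichotomy for Bilevel Programs\\
with a Fixed Polynomial Follower Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuous bilevel programs with linear constraints, nonempty and
bounded feasible sets, a linear leader objective, and a follower who minimizes
a fixed rational polynomial $f$ in $n$ variables. Ketkov and Prokopyev showed
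that, for fixed $n$, the optimistic problem is polynomially solvable for convex
quadratic objectives, and they gave one nonconvex quadratic for which it is
NP-hard. We classify every $f$. First, the optimistic problem is polynomially
solvable if $f$ belongs to one of four explicit families. Three of them consist
of functions of at most two linear forms. The fourth consists of increasing
transformations of quadratics that are quasiconvex on the follower's domain.
Second, for every other $f$, both the optimistic and the pessimistic problem
are NP-hard, even with $2n$ follower constraints and no coupling constraints.
For example, $y_1^4+y_2^4$ is tractable, whereas the convex objectives
$y_1^4+y_2^2$ and $y_1^4+y_2^4+y_3^4$ are NP-hard. Finally, the pessimistic
problem with arbitrarily many follower and coupling constraints is polynomially
solvable if $f$ belongs to one of the four families and is constant on no
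triangle in the domain. It is NP-hard otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}

In single-level optimization with a fixed number of variables, the form of the
objective has no bearing on polynomial-time solvability. Every fixed
polynomial, convex or not, can be minimized over a given polytope in polynomial
time \cite{BPR}. The situation changes when the minimization is carried out by
the \emph{follower} of a bilevel program, whose right-hand sides are set by a
\emph{leader} with many variables.

For a linear follower with a fixed number of variables, the optimistic bilevel
problem is polynomially solvable \cite{Deng,Liu}. Ketkov and Prokopyev
\cite[Theorem~4]{KP} extend this to convex quadratic objectives. They also
construct a nonconvex quadratic follower with four variables and seven
constraints for which the problem, with one coupling constraint, is NP-hard
\cite[Theorem~6]{KP}. These two results might suggest that convexity is the
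dividing line, and that the positive result extends to convex polynomials of
higher degree.

We determine exactly which polynomial objectives admit such an extension,
assuming $\mathrm P\ne\mathrm{NP}$. Convexity is neither sufficient nor
necessary. Apart from functions of two linear forms, the only tractable
objectives are increasing transformations of quasiconvex quadratics.

\subsection{Optimistic Bilevel Programs}

Fix $n\ge1$, a polynomial $f\in\Q[y_1,\dots,y_n]$, and a full-dimensional
rational polyhedron $D\subseteq\R^n$, the follower's \emph{domain}. The setting
of \cite{KP} is $D=\R^n_+$, and $D=\R^n$ is also allowed. We study the programs
\begin{equation}\label{eq:BP}
\begin{aligned}
\min_{x\in X}\quad & c_l^\top x+d_l^\top y\\
\text{s.t.}\quad & a_j^\top x+g_j^\top y\le b_j,\qquad j\in J,\\
& y\in R(x):=\argmin_{y'\in Y(x)} f(y'),
\end{aligned}
\end{equation}
where
\[
X:=\{x\in\R^{n_l}_+: A_lx\le b_l\},\qquad
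Y(x):=\{y\in D: A_fx+G_fy\le b_f\}.
\]
The inequalities indexed by $J$ are the \emph{coupling constraints}, and $m_f$
denotes the number of rows of $G_f$. All data other than $n$, $f$ and $D$ are
rational and form the input. Throughout, $X$ and the sets $Y(x)$, $x\in X$, are
nonempty and bounded. In the optimistic version \OBP, the leader selects $y$
from $R(x)$. In the pessimistic version \PBP, the leader must account for all
$y\in R(x)$.

A polynomial is a \emph{ridge} if it has the form $\phi(a^\top y)$ with
$a\ne0$ and $\phi$ a univariate polynomial. Constants are ridges. A polynomial
$h$ is \emph{standard} if it has one of the following forms, where all
coefficients are rational and $\ell_1,\ell_2$ are affine functions:
\begin{itemize}
\item[(Q)] $h$ has degree at most two;
\item[(H)] $h=H(\ell_1,\ell_2)$, where $H$ is a homogeneous polynomial in two
variables;
\item[(L)] $h=\psi(\ell_1)+\ell_2$, where $\psi$ is a univariate polynomial.
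\end{itemize}

\begin{definition}\label{def:tame}
The polynomial $f$ is \emph{tame} (on $D$) if one of the following holds.
\begin{itemize}
\item[(T1)] $f=\phi(a^\top y)$ is a ridge, and $\phi(c+t)\equiv\phi(c-t)$ for
every strict local maximizer $c$ of $\phi$ in the interior of the interval
$a^\top D$.
\item[(T2)] $f=\phi\circ h$, where $h$ is standard, not a ridge, and
quasiconvex on $D$, and the univariate polynomial $\phi$ is strictly increasing
on $h(D)$.
\end{itemize}
\end{definition}

Condition (T1) and the three forms in (T2) give the four families. We prove the
following; see Tables~\ref{tab:main} and~\ref{tab:ex}.
\begin{itemize}
\item If $f$ is tame, then \OBP{} is polynomially solvable, for any numbers of
follower and coupling constraints (Theorem~\ref{th:opt}).
\item If $f$ is not tame, then \OBP{} and \PBP{} are NP-hard, even when
$m_f=2n$, the matrix $G_f$ is fixed, and $J=\emptyset$
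(Theorem~\ref{th:hard}).
\end{itemize}
The second statement is our main result. In particular, the hardness result of
\cite[Theorem~6]{KP} holds for \emph{every} quadratic that is neither a ridge
nor quasiconvex on $D$. Two variables and four constraints suffice, and no
coupling constraint is needed.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Follower objective & Optimistic & Pessimistic, & Pessimistic,\\
 & & $m_f$ or $|J|$ fixed & general\\
\midrule
Tame, no level triangle & P (Thm.~\ref{th:opt}) & P (Thm.~\ref{th:pes})
 & P (Thm.~\ref{th:pes})\\
Tame, with a level triangle & P (Thm.~\ref{th:opt}) & P (Thm.~\ref{th:pes})
 & NP-hard (Thm.~\ref{th:triangle})\\
Not tame & NP-hard (Thm.~\ref{th:hard}) & NP-hard (Thm.~\ref{th:hard})
 & NP-hard (Thm.~\ref{th:hard})\\
\bottomrule
\end{tabular}
\caption{Complexity of \eqref{eq:BP} for fixed $f$ and $D$. A level triangle is
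a nondegenerate triangle in $D$ on which $f$ is constant. The last row holds
with $m_f=2n$ and $J=\emptyset$.}
\label{tab:main}
\end{table}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}cll@{}}
\toprule
$n$ & Polynomially solvable & NP-hard\\
\midrule
1 & $-(y_1-1)^2$ & $y_1(y_1-3)^2$\\
2 & $y_1^4+y_2^4$,\quad $y_1^4+y_2$,\quad $-y_1y_2$
  & $y_1^4+y_2^2$,\quad $y_1y_2$\\
3 & $-(y_1y_2+y_1y_3+y_2y_3)$ & $y_1^4+y_2^4+y_3^4$,\quad $-y_1y_2y_3$\\
\bottomrule
\end{tabular}
\caption{Examples for $D=\R^n_+$. Each entry applies to both \OBP{} and \PBP.}
\label{tab:ex}
\end{table}

Other recent work varies different features of the problem. Buchheim and Duer
\cite{BD} determine the parameterized complexity of the linear case. Sugishita
and Carvalho \cite{SC} prove NP-hardness with a single leader variable, and
Bolte et al.\ \cite{Bolte} prove $\Sigma_2^p$-hardness of polynomial bilevel
programs. In the last two results the follower's dimension is unbounded.
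Bodirsky et al.\ \cite{BJO} show that linear programming becomes NP-hard when
one may add arbitrarily many copies of a semialgebraic relation that is not
essentially convex. In \eqref{eq:BP} the nonlinear relation occurs only once,
so their criterion does not apply.

Our hardness proof draws on two older ideas. The first is that a polytope with
a short description can have a planar projection that touches a parabola in
exponentially many points. This underlies the hardness results of Pardalos and
Vavasis \cite{PV} and Matsui \cite{Matsui}, and Lemma~\ref{lem:parabola} is a
variant of Matsui's construction. We use it to turn curvature in the follower's
reaction into NP-hardness. The second is Blaschke's theorem that a smooth,
strictly convex body in $\R^3$ with planar shadow boundaries is an ellipsoid
\cite{Blaschke}. Lemma~\ref{lem:rigid} is a local, algebraic analogue of it.
The additional forms (H) and (L) correspond to homothetic and quasilinear
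preferences over two goods, the classical examples of preferences with linear
Engel curves \cite{Gorman}.

\subsection{Pessimistic Bilevel Programs}

For linear followers, the pessimistic problem is polynomially solvable when
$m_f$ is fixed, or when $n$ and $|J|$ are fixed
\cite[Theorem~2 and Corollary~1]{KP}. It is strongly NP-hard when only $n$ is
fixed, by a construction with three free follower variables
\cite[Theorem~3]{KP}. We identify the objectives for which this gap between the
two versions occurs. Call a nondegenerate triangle in $D$ on which $f$ is
constant a \emph{level triangle}.
\begin{itemize}
\item For tame $f$, \PBP{} is polynomially solvable if $m_f$ is fixed, if $|J|$
is fixed, or if $f$ has no level triangle (Theorem~\ref{th:pes}).
\item For tame $f$ with a level triangle, \PBP{} is strongly NP-hard
(Theorem~\ref{th:triangle}).
\end{itemize}
The hyperplane arrangement in the first proof follows \cite[Theorem~2]{KP}. The
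gadget in the second is a planar version of the one in \cite[Theorem~3]{KP}.

Section~\ref{sec:opt} treats the optimistic problem and Section~\ref{sec:pes}
the pessimistic one. In each, the algorithms precede the hardness results.
Section~\ref{sec:concl} discusses limitations and open questions.

\medskip\noindent\textbf{Notation.}
We write $\partial_vf=v^\top\nabla f$ for a directional derivative. A function
is quasiconvex on a convex set if its sublevel sets there are convex. A
polynomial is a ridge if and only if its gradients on some nonempty open set
are multiples of one vector. For a rational polynomial $h$, the subspace
$\{d:\partial_dh\equiv0\}$ is defined by rational equations. In particular, a
rational ridge can be written with rational $a$ and $\phi$.

\section{Complexity of Optimistic Bilevel Programs}\label{sec:opt}

\subsection{Problem Definition and Algebraic Tools}

As in \cite{KP}, instances are promised to satisfy the following assumption.
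\begin{itemize}
\item[\textbf{A1.}] The set $X$ and all sets $Y(x)$, $x\in X$, are nonempty and
bounded.
\end{itemize}
All results concern the decision versions with a rational threshold $\theta$.
Put $(a_0,g_0,b_0):=(c_l,d_l,\theta)$ and $J_0:=J\cup\{0\}$, and consider the
system
\begin{equation}\label{eq:J0}
a_j^\top x+g_j^\top y\le b_j,\qquad j\in J_0.
\end{equation}
The two problems are the following.
\begin{itemize}
\item[] \OBP: Is there $x\in X$ such that some $y\in R(x)$ satisfies
\eqref{eq:J0}?
\item[] \PBP: Is there $x\in X$ such that every $y\in R(x)$ satisfies
\eqref{eq:J0}?
\end{itemize}

We use three known facts. A number or a degree is called \emph{bounded} if it
is bounded in terms of $f$, $D$ and any other parameter declared to be fixed.
\begin{itemize}
\item[\textbf{F1.}] Consider first-order formulas over $\R$ with boundedly many
variables and boundedly many rational polynomials of bounded degree. Their
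quantifiers can be eliminated in polynomial time, and the result again has
boundedly many polynomials of bounded degree. Real roots of univariate
polynomials can be isolated and approximated in polynomial time. Exact
computation in the field generated by boundedly many real algebraic numbers of
bounded degree takes polynomial time \cite{BPR}.
\item[\textbf{F2.}] Linear programs over a real number field of bounded degree
can be solved in polynomial time \cite{Beling}. By maximizing a common slack,
one can also decide systems that contain strict inequalities.
\item[\textbf{F3.}] If the gradients of $h_1,h_2\in\Q[y]$ are linearly
dependent everywhere, then $h_1,h_2\in\Q[g]$ for some $g\in\Q[y]$. This is the
Jacobian criterion combined with the theorem of Gordan and Noether; see
\cite[Section~1.2]{Schinzel} and \cite{AP}.
\end{itemize}

A \emph{short description} of a set in fixed dimension is a Boolean combination
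of boundedly many linear inequalities over a real number field of bounded
degree. It expresses the set as a union of boundedly many solution sets of
linear systems, possibly with strict inequalities. By Fourier--Motzkin
elimination, short descriptions of projections and complements can be computed
in polynomial time, over the same field.

\subsection{Polynomial-Time Solvability}

For $G\in\Q^{m\times n}$ and $w\in\R^m$, let $R_G(w)$ be the possibly empty set
of minimizers of $f$ over $\{y\in D:Gy\le w\}$. We first show that the reaction
of a tame follower is piecewise linear, although its coefficients may be
irrational.

\begin{lemma}\label{lem:graph}
Let $f$ be tame and let $m$ be fixed. Given $G\in\Q^{m\times n}$, a short
description of $\Gamma_G:=\{(w,y):y\in R_G(w)\}$ can be computed in polynomial
time.
\end{lemma}

\begin{proof}
Suppose that (T1) holds. The case of constant $f$ is trivial, so let $\phi$ be
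nonconstant, and put $T:=a^\top D$. We construct a piecewise linear function
$\tilde\phi$ with algebraic coefficients that has the same minimizers as $\phi$
on every closed subinterval of $T$.

If $\phi$ has no local maximizer in $\inte T$, then $\phi'$ changes sign there
at most once, from negative to positive. Hence one of $t$, $-t$ and $|t-\mu|$,
with $\mu$ a root of $\phi'$, serves as $\tilde\phi(t)$. Otherwise $\phi$ has
exactly one local maximizer $c\in\inte T$, because a nonconstant polynomial has
at most one axis of symmetry. Put $\chi(s):=\phi(c+s)$, so that
$\phi(t)=\chi(|t-c|)$. A local maximizer $s$ of $\chi$ in the interior of
$\{|t-c|:t\in T\}$ would give a second local maximizer $c+s$ or $c-s$ of $\phi$
in $\inte T$. So the first case applies to $\chi$, and we take
$\tilde\phi(t):=\tilde\chi(|t-c|)$.

Replacing $f$ by $\tilde\phi(a^\top y)$ does not change $\Gamma_G$. The
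definition of $\Gamma_G$ then becomes a formula with linear atoms, and
Fourier--Motzkin elimination gives a short description.

Suppose now that (T2) holds. We may replace $f$ by $h$. On a convex subset of
$D$, every local minimizer $y$ of $h$ is global. Indeed, if $h(z)<h(y)$, then
$h\le h(y)$ on the segment $[y,z]$, with equality at only finitely many points.

Let $I$ be a subset of the inequalities that define $D$ and $Gy\le w$, and let
$C_I$ be the cone defined by their homogeneous versions. The feasible pairs
$(w,y)$ whose active set is exactly $I$ are given by a linear system. Such a
pair lies in $\Gamma_G$ if and only if $y$ belongs to
\[
L_I:=\{y\in\R^n: y\text{ is a local minimizer of $h$ on }y+C_I\}.
\]
There are boundedly many sets $I$, and each $L_I$ is defined by a formula to
which F1 applies. It remains to express the condition $y\in L_I$ linearly for
such pairs.

\emph{Form (L).} A translation that preserves $\ell_1$ changes $h$ by a
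constant, so it preserves $L_I$. Thus $L_I=\ell_1^{-1}(S)$ for some
$S\subseteq\R$. By F1, we can compute $S$ as a union of boundedly many points
and intervals whose endpoints have bounded degree.

\emph{Form (H).} Since $h$ is not a ridge, $\pi:=(\ell_1,\ell_2)$ maps onto
$\R^2$. Translations that preserve $\pi$ preserve $h$. Homotheties with
positive ratio and center in $\pi^{-1}(0)$ multiply $h$ by a positive constant.
Both kinds of maps therefore preserve $L_I$. Thus $L_I=\pi^{-1}(S)$, where
$S\subseteq\R^2$ is invariant under positive scaling. Such a set is determined
by its intersections with $\{(0,0),(0,1),(0,-1)\}$ and with the two lines
$\{\pm1\}\times\R$. Computing these by F1 expresses $S$ as a union of boundedly
many sectors and rays, and possibly the origin.

\emph{Form (Q).} Let $Q$ be the Hessian of $h$. If $\nabla h(y)=0$, then
$y\in L_I$ if and only if $d^\top Qd\ge0$ for all $d\in C_I$. This does not
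depend on $y$ and is decided by F1. If $\nabla h(y)\ne0$, we claim that
$y\in L_I$ if and only if
\begin{equation}\label{eq:kkt}
\nabla h(y)^\top d\ge0\qquad\text{for all }d\in C_I.
\end{equation}
Necessity is clear. Suppose that \eqref{eq:kkt} holds, but $h(y+d)<h(y)$ for a
feasible point $y+d$. Quasiconvexity gives $\nabla h(y)^\top d\le0$. Hence
$\nabla h(y)^\top d=0$ and $d^\top Qd<0$. Take $y'\in\inte D$ close to $y$, and
let $d'$ be the orthogonal projection of $d$ onto $\nabla h(y')^\perp$. Since
$\nabla h(y)\ne0$, the vector $d'$ is close to $d$, so $d'^\top Qd'<0$. Then
$y'$ is a strict maximizer of $h$ on the line $y'+\R d'$, which contradicts
quasiconvexity. This proves the claim. As $\nabla h$ is affine, Farkas' lemma
and elimination of the multipliers turn \eqref{eq:kkt} into linear inequalities
in $y$.
\end{proof}

Next we reduce to boundedly many follower constraints. For
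$I\subseteq\{1,\dots,m_f\}$, let $R_I(x)$ be the set of minimizers of $f$ over
the points of $D$ that satisfy the follower constraints indexed by $I$. Since
this problem is a relaxation of the follower's problem,
\begin{equation}\label{eq:relax}
R_I(x)\cap Y(x)\ne\emptyset\quad\Longrightarrow\quad R(x)=R_I(x)\cap Y(x).
\end{equation}

\begin{lemma}\label{lem:helly}
Let $f$ be tame, let \textup{A1} hold, and let $x\in X$. Then $R(x)$ is a union
of at most two compact convex sets. Moreover, if $P\supseteq R(x)$ is an
intersection of $k\ge0$ closed halfspaces, then
$R(x)\subseteq R_I(x)\subseteq P$ for some $I$ with $|I|\le2n(k+1)$.
\end{lemma}

\begin{proof}
Either $f$ is quasiconvex on $D$, or (T1) holds with a unique interior local
maximizer $c$. In the latter case $f$ is quasiconvex on each of the sets
$D\cap\{a^\top y\le c\}$ and $D\cap\{a^\top y\ge c\}$. This gives the first
claim. It also shows that every sublevel set of $f$ in $D$, strict or not, is a
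union of at most two convex sets.

Let $\varphi$ be the follower's optimal value. The set
\[
\{y\in D:f(y)<\varphi\}\ \cup\ \{y\in D\setminus P:f(y)\le\varphi\}
\]
is disjoint from $Y(x)$ and is a union of at most $2(k+1)$ convex sets $S$. For
each $S$, apply Helly's theorem to $S$ and the $m_f$ halfspaces of the
follower. Some $n+1$ or fewer of these sets have empty intersection. One of
them is $S$, because $Y(x)\ne\emptyset$. Let $I$ collect the indices of the
others, over all $S$. The relaxation defined by $I$ has optimal value
$\varphi$, and all of its minimizers lie in $P$.
\end{proof}

\begin{theorem}\label{th:opt}
Under Assumption \textup{A1}, if $f$ is tame, then \OBP{} is polynomially
solvable.
\end{theorem}

\begin{proof}
Let $x\in X$. By \eqref{eq:relax} and Lemma~\ref{lem:helly} with $k=0$, we have
$y\in R(x)$ if and only if $y\in Y(x)\cap R_I(x)$ for some $I$ with $|I|\le2n$.
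Enumerate these polynomially many sets $I$. For each of them,
Lemma~\ref{lem:graph} with $w=(b_f-A_fx)_I$ expresses $y\in R_I(x)$ as a
disjunction of boundedly many linear systems in $(x,y)$. Add $x\in X$,
$y\in Y(x)$ and \eqref{eq:J0} to each system, and test feasibility by F2.
\end{proof}

\subsection{NP-Hardness Results}

Call $f$ \emph{hard} if both \OBP{} and \PBP{} are NP-hard on the instances
that satisfy A1 and have $J=\emptyset$ and
$G_f=\bigl(\begin{smallmatrix}M\\-M\end{smallmatrix}\bigr)$, for one fixed
nonsingular matrix $M\in\Q^{n\times n}$. We show that every polynomial is tame
or hard. Lemmas~\ref{lem:parabola}--\ref{lem:tie} give two reductions from
3-SAT \cite{GJ}. Lemmas~\ref{lem:rigid} and~\ref{lem:line} then describe the
polynomials to which neither reduction applies.

\begin{lemma}\label{lem:parabola}
Let $\Phi$ be a CNF formula with $N$ variables and three literals per clause,
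and put $\eta:=16^{-N}/32$. In polynomial time one can construct a nonempty
rational polytope $X\subseteq\R^{2N}_+$ and rational affine functions
$\alpha,\beta:X\to[-1,1]$ with the following properties. If $\Phi$ is
satisfiable, then $\beta-\alpha^2=-\eta$ at some point of $X$. Otherwise,
$\beta-\alpha^2\ge\eta$ on all of $X$.
\end{lemma}

\begin{proof}
The variables are $\xi_i\in[0,1]$ and $\omega_i\in[0,\frac13]$,
$i=1,\dots,N$. For $i=0,\dots,N$, put
$z_i:=\sum_{k>i}4^{i-k}\xi_k\in[0,\frac13]$. Impose
$\omega_i\ge z_i-(1-\xi_i)/3$ for $i\ge1$. For each clause, require that the
values of its literals, $\xi_i$ or $1-\xi_i$, sum to at least one. The point
with all $\xi_i=\frac12$ and $\omega_i=\frac13$ is feasible. Define
\[
\alpha:=z_0,\qquad \beta:=\sum_{i=1}^N16^{-i}(\xi_i+2\omega_i)-\eta .
\]
Both take values in $[-1,1]$. From $z_{i-1}=(\xi_i+z_i)/4$ and $z_N=0$ we get
$\alpha^2=\sum_i16^{-i}(\xi_i^2+2\xi_iz_i)$. Therefore
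\begin{equation}\label{eq:gap}
\beta-\alpha^2+\eta=\sum_{i=1}^N16^{-i}
\bigl(\xi_i(1-\xi_i)-2(\xi_iz_i-\omega_i)\bigr).
\end{equation}
A satisfying assignment $\xi$, with $\omega_i=\xi_iz_i$, is feasible and makes
the right-hand side zero.

On $X$ we have $\xi_iz_i-\omega_i\le\xi_iz_i$ and
$\xi_iz_i-\omega_i\le(1-\xi_i)(\frac13-z_i)$. Averaging these with weights
$1-\xi_i$ and $\xi_i$ gives $\xi_iz_i-\omega_i\le\xi_i(1-\xi_i)/3$. So the
$i$-th term of \eqref{eq:gap} is at least $16^{-i}\xi_i(1-\xi_i)/3$. Every
clause has a literal of value at least $\frac13$. Hence, if no $\xi_i$ lies in
$[\frac13,\frac23]$, rounding $\xi$ satisfies $\Phi$. For unsatisfiable $\Phi$,
the right-hand side of \eqref{eq:gap} is therefore at least
$\frac2{27}16^{-N}\ge2\eta$.
\end{proof}

We say that the zero set of a polynomial is \emph{flat} at one of its points if
it coincides with a hyperplane near that point. After rescaling, any smooth
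piece that is not flat can replace the parabola.

\begin{lemma}\label{lem:curved}
Fix $F\in\Q[z_1,\dots,z_k]$, a zero $z^0$ of $F$ with $\nabla F(z^0)\ne0$, and
a neighborhood $U$ of $z^0$. Suppose that the zero set of $F$ is not flat at
$z^0$. Then there is a sign $\sigma\in\{-1,1\}$ with the following property.
Given $\Phi$, with $X$ as in Lemma~\ref{lem:parabola}, one can construct in
polynomial time a rational affine map $z:X\to U$ such that
\begin{itemize}
\item if $\Phi$ is satisfiable, then $\sigma F(z(x))<0$ for some $x\in X$;
\item otherwise, $\sigma F(z(x))>0$ for all $x\in X$.
\end{itemize}
\end{lemma}

\begin{proof}
After permuting coordinates, write $z=(z',s)$ with
$\partial F/\partial s\ne0$ at $z^0$. By the implicit function theorem, there
is an open box $W\times S\subseteq U$ around $z^0$ in which the zero set is the
graph of an analytic function $\zeta:W\to S$, and in which $F(z',s)$ has the
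sign of $\sigma_1(s-\zeta(z'))$ for a fixed $\sigma_1\in\{-1,1\}$.

The function $\zeta$ is not affine, so its Hessian is nonzero at some rational
point $p\in W$. Hence there are a rational vector $r$ and a constant $K$ such
that, for all small $t$,
\[
|\zeta(p+tr)-c_0-c_1t-c_2t^2|\le K|t|^3,\qquad c_2\ne0 .
\]
The number $c_0$ is a root of the nonzero rational polynomial $F(p,\cdot)$, and
implicit differentiation shows that $c_1,c_2\in\Q(c_0)$. None of these data
depend on $\Phi$.

Let $\varepsilon:=\varepsilon_0\eta$, where $\varepsilon_0\in(0,1)$ is a small
rational constant with $(K+3)\varepsilon_0<|c_2|$. By F1, we can compute in
polynomial time rationals $\tilde c_i$ with
$|\tilde c_i-c_i|\le\varepsilon^3$. Define $z(x)=(z'(x),s(x))$ by
\[
z'(x):=p+\varepsilon\alpha(x)r,\qquad
s(x):=\tilde c_0+\tilde c_1\varepsilon\alpha(x)+\tilde c_2\varepsilon^2\beta(x).
\]
If $\varepsilon_0$ is small enough, then $z(X)\subseteq W\times S$ for every
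$\Phi$, and
\[
\bigl|s(x)-\zeta(z'(x))-c_2\varepsilon^2(\beta(x)-\alpha(x)^2)\bigr|
\le(K+3)\varepsilon^3<|c_2|\varepsilon^2\eta .
\]
The claim follows from Lemma~\ref{lem:parabola}, with
$\sigma:=\sigma_1\operatorname{sign}c_2$.
\end{proof}

In the first reduction, the follower minimizes a strictly convex function over
a segment.

\begin{lemma}\label{lem:polar}
Let $v\in\Q^n$ and $y^0\in\inte D$ satisfy $\partial_vf(y^0)=0$ and
$\partial_v^2f(y^0)>0$. If the zero set of $\partial_vf$ is not flat at $y^0$,
then $f$ is hard.
\end{lemma}

\begin{proof}
Choose a ball $U$ around $y^0$ and a rational $\rho>0$ such that
$U+[-\rho,\rho]v$ lies in $D$ and $\partial_v^2f>0$ on this set. Apply
Lemma~\ref{lem:curved} to $F:=\partial_vf$. Let $M$ be a nonsingular rational
matrix that maps $v$ to the unit vector $e_n$, and set
\[
Y(x):=\{y:-\rho e_n\le M(y-z(x))\le\rho e_n\}=z(x)+[-\rho,\rho]v .
\]
Then A1 holds. As $f$ is strictly convex on $Y(x)$, the follower has a unique
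response $y=z(x)+tv$, and $t$ has the sign of $-F(z(x))$. Let the leader
minimize the affine function $-\sigma v^\top(y-z(x))$ with threshold zero; its
constant term can be moved to the threshold. Its value has the sign of
$\sigma F(z(x))$. In both versions, the answer is therefore ``yes'' if and only
if $\Phi$ is satisfiable.
\end{proof}

In the second reduction, the follower chooses between two opposite vertices of
a thin parallelepiped.

\begin{lemma}\label{lem:tie}
Let $c\in\inte D$ be a strict local maximizer of the restriction of $f$ to some
line. Then $f$ is hard, or $f=\phi(a^\top y)$ is a ridge and $\phi$ is
symmetric about $a^\top c$.
\end{lemma}

\begin{proof}
Choose $p^0,q^0\in\inte D$ on the line, on opposite sides of $c$, with
$f(p^0)=f(q^0)=:\varphi$. Put $v:=q^0-p^0$. By taking the two points close to
$c$, we ensure that $\partial_vf>0$ on $[p^0,c)$ and $\partial_vf<0$ on
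$(c,q^0]$.

Choose open balls $B_p,B_q,B_v$ around $p^0,q^0,v$, the first two with disjoint
closures, such that $\partial_{v'}f>0$ on $B_p$ and $\partial_{v'}f<0$ on $B_q$
for all $v'\in B_v$. We have $f>\varphi$ on the open segment $(p^0,q^0)$. By
compactness, there are $\delta>0$ and an open convex set $W$ with
$[p^0,q^0]\subseteq W\subseteq D$ such that
\begin{equation}\label{eq:middle}
f>\varphi+\delta\qquad\text{on }W\setminus(B_p\cup B_q).
\end{equation}

Next choose linearly independent rational vectors $v_1,\dots,v_n\in B_v$ such
that $v=\sum_i\lambda_iv_i$ with all $\lambda_i>0$, and such that the
parallelepiped $p^0+\sum_i[0,\lambda_i]v_i$ lies in $W$. To obtain them, take
the vertices of a small $(n-1)$-simplex in $v+v^\perp$ with barycenter $v$, and
perturb them slightly. Let $M$ be the inverse of the matrix with columns $v_i$,
and put
\[
Y(p,q):=\{y:Mp\le My\le Mq\}.
\]
For all $(p,q)$ in a small neighborhood $U\subseteq B_p\times B_q$ of
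$(p^0,q^0)$, we have $Mp<Mq$, $Y(p,q)\subseteq W$, and $f(p)<\varphi+\delta$.

For $(p,q)\in U$, every minimizer $y$ of $f$ over $Y(p,q)$ equals $p$ or $q$.
Indeed, $y\in B_p\cup B_q$ by \eqref{eq:middle}. If $y\in B_p$ and $y\ne p$,
then $y-p$ is a positive multiple of a convex combination of the $v_i$. So $f$
increases strictly along the segment from $p$ to $y$, a contradiction. The case
$y\in B_q$ is symmetric.

Let $F(p,q):=f(p)-f(q)$. Its gradient at $(p^0,q^0)$ is nonzero. Suppose first
that its zero set is not flat there. Lemma~\ref{lem:curved} gives an affine map
$x\mapsto(p(x),q(x))\in U$. Set $Y(x):=Y(p(x),q(x))$, so that A1 holds. Let
$\ell$ be a rational affine function that is negative on $B_p$ and positive on
$B_q$, and let the leader minimize $\sigma\ell(y)$ with threshold zero.
Whenever $F(p(x),q(x))\ne0$, the response is unique and the leader's objective
has the sign of $\sigma F(p(x),q(x))$. Hence $f$ is hard.

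Suppose now that the zero set is flat at $(p^0,q^0)$. Then its normal
$(\nabla f(p),-\nabla f(q))$ has constant direction near that point. Since
$\nabla f(q^0)\ne0$, every $p$ near $p^0$ belongs to a nearby zero $(p,q)$. So
$\nabla f$ has constant direction near $p^0$, and $f=\phi(a^\top y)$ is a
ridge.

Put $s_1:=a^\top p^0$, $s_2:=a^\top q^0$ and
$\kappa:=\phi'(s_1)/\phi'(s_2)<0$. The zero set coincides locally with its
tangent hyperplane $a^\top q-s_2=\kappa(a^\top p-s_1)$. Thus
$\phi(s_1+t)=\phi(s_2+\kappa t)$ for small $t$, and hence for all $t$.
Comparing leading coefficients gives $\kappa=-1$. So $\phi$ is symmetric about
$(s_1+s_2)/2$, which is therefore a critical point. The only critical point of
$\phi$ between $s_1$ and $s_2$ is $a^\top c$.
\end{proof}

The next lemma is the central step. It shows that flat zero sets, for an open
set of directions, force one of the three standard forms.

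\begin{lemma}\label{lem:rigid}
Suppose that $f$ is not a ridge. Let $v\in\Q^n$ and $y^0\in\R^n$ satisfy
\begin{equation}\label{eq:point}
\nabla f(y^0)\ne0,\qquad\partial_vf(y^0)=0,\qquad\partial_v^2f(y^0)>0 .
\end{equation}
Assume that, for all rational $v'$ near $v$ and all $y$ near $y^0$ with
$\partial_{v'}f(y)=0$, the polynomial $\partial_{v'}f$ vanishes on a hyperplane
through $y$. Then $f=\phi\circ h$ for a standard polynomial $h$ and some
$\phi\in\Q[t]$.
\end{lemma}

\begin{proof}
Since $f$ is not a ridge, $n\ge2$. Let $\Pi_0=\{\nu_0=0\}$, with $\nu_0$
affine, be a hyperplane through $y^0$ on which $\partial_vf$ vanishes. Call a
real rational function \emph{simple} if it equals $r(\nu/\nu_0)$, where $r$ is
a nonconstant univariate rational function and $\nu$ is an affine function that
is not a multiple of $\nu_0$. For any basis $\nu_0,\nu_1,\dots,\nu_n$ of the
affine functions, $\xi_i:=\nu_i/\nu_0$ defines a projective change of
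coordinates. The simple functions are the nonconstant rational functions of one
linear form in $\xi$.

\emph{Step 1: if $u\in\Q^n$ and $\partial_uf(y^0)\ne0$, then
$F_u:=\partial_uf/\partial_vf$ is simple.}

The function $\partial_vf/\partial_uf$ vanishes at $y^0$ and has a nonzero
derivative there in direction $v$. So it takes each small rational value
$t\ne0$ at a point $y^t$ near $y^0$, with $\partial_uf(y^t)\ne0$. The
hypothesis, with $v'=v-tu$, gives a hyperplane $\Pi_t\ni y^t$ such that
\[
\partial_vf=t\,\partial_uf\qquad\text{on }\Pi_t .
\]
This identity also holds for $t=0$. The polynomial $\partial_uf$ vanishes on
$\Pi_s\cap\Pi_t$ for $s\ne t$, but it does not vanish identically on any
$\Pi_t$. Hence the $\Pi_t$ are distinct. Moreover, $\Pi_t\cap\Pi_0$ is either
empty or one of the finitely many hyperplanes of $\Pi_0$ on which $\partial_uf$
vanishes.

Consequently, infinitely many $\Pi_t$ have the same intersection with $\Pi_0$.
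They have the form $\{\nu=\tau\nu_0\}$ for one affine function $\nu$ that is
not a multiple of $\nu_0$; if the intersection is empty, take $\nu=1$. Choose
the basis with $\nu_1=\nu$. In the coordinates $\xi$, the function
$\partial_vf/\partial_uf$ is constant on a dense subset of each of infinitely
many hyperplanes $\{\xi_1=\tau\}$. The numerators of its partial derivatives
with respect to $\xi_2,\dots,\xi_n$ vanish on all these hyperplanes, so they
are zero. Thus this function and its reciprocal $F_u$ depend only on $\xi_1$.
They are nonconstant, so $F_u$ is simple.

\emph{Step 2: the direction of $\nabla f$.}

Choose a rational basis $u_1,\dots,u_n$ with $\partial_{u_i}f(y^0)>0$ for all
$i$. By Step~1, $F_{u_i}=r_i(\lambda_i^\top\xi)$ with $\lambda_i\ne0$ and $r_i$
nonconstant. Also by Step~1, $F_{u_i}+F_{u_j}=F_{u_i+u_j}$ is simple. Its
gradient with respect to $\xi$,
\[
r_i'(\lambda_i^\top\xi)\,\lambda_i+r_j'(\lambda_j^\top\xi)\,\lambda_j ,
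\]
is therefore always a multiple of one vector. If $\lambda_i$ and $\lambda_j$
are linearly independent, then $r_i'(s)/r_j'(t)$ is constant as a function of
the independent variables $s$ and $t$. In that case $r_i$ and $r_j$ are affine.

If the $\lambda_i$ are not all parallel, then every index $i$ has such a
partner $j$, and all functions $\nu_0F_{u_i}$ are affine in $y$. Otherwise all
$F_{u_i}$ are functions of the same ratio. So, up to a scalar factor that is a
rational function, $\nabla f$ equals
\begin{itemize}
\item[(A)] an affine vector field $\omega(y)=Sy+b$; or
\item[(B)] $\gamma(\mu/\nu)$, where $\gamma$ is a vector of univariate rational
functions and $\mu,\nu$ are linearly independent affine functions.
\end{itemize}

\emph{Step 3: the choice of $h$.}

Let $h\in\Q[y]$ have least degree subject to $f\in\Q[h]$. Then $h$ is not a
ridge, its degree $k$ is at least two, and (A) or (B) also holds for
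$\nabla h$. We claim:
\begin{equation}\label{eq:closed}
\text{if $g\in\R[y]$ and $\nabla g,\nabla h$ are linearly dependent
everywhere, then $g\in\R[h]$.}
\end{equation}
For rational $g$, F3 gives $g,h\in\Q[g_0]$ for some $g_0$. By minimality, $h$
has degree one as a polynomial in $g_0$, so $g\in\Q[h]$. For a given bound on
the degree of $g$, the hypothesis of \eqref{eq:closed} is a homogeneous
rational linear system in the coefficients of $g$. Every real solution is a
real combination of rational ones, which proves \eqref{eq:closed}.

\emph{Step 4: case \textup{(A)}.}

Write $\nabla h=\rho\,\omega$. If $S$ is symmetric, then $\omega=\nabla g$ for
a nonconstant polynomial $g$ of degree at most two. By \eqref{eq:closed},
$k\le2$, so $h$ has form (Q).

Let $S\ne S^\top$. Symmetry of the Hessian of $h$ gives
\[
\rho\,(S-S^\top)=\nabla\rho\,\omega^\top-\omega\,\nabla\rho^\top .
\]
Where $\rho$ is defined and nonzero, the right-hand side is nonzero, so its
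column space is the plane spanned by $\omega$ and $\nabla\rho$. Hence $\omega$
takes its values in a fixed plane, the column space of $S-S^\top$. We can thus
write $\omega=\mu w_1+\nu w_2$ with constant vectors $w_1,w_2$ and affine
functions $\mu,\nu$. These functions are linearly independent, since $h$ is not
a ridge. So (B) holds.

\emph{Step 5: case \textup{(B)}.}

Let $T(y)=sy+w$, with a scalar $s\ne0$, be a map that preserves $\mu/\nu$. Then
$\nabla(h\circ T)$ is parallel to $\nabla h$. By \eqref{eq:closed}, $h\circ T$
is a polynomial in $h$. Comparing degrees and leading forms gives
\begin{equation}\label{eq:sym}
h\circ T=s^kh+\text{const}.
\end{equation}

Suppose that the linear parts of $\mu$ and $\nu$ are linearly dependent. Then
both vanish on a linear hyperplane $V$. Applying \eqref{eq:sym} to translations
shows that $\partial_w\nabla h\equiv0$ for all $w\in V$. The vectors $w$ with
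this property form a rational subspace. It is proper because $k\ge2$, so it
equals $V$. In rational coordinates with $V=\{y_1=0\}$, the derivatives
$\partial h/\partial y_i$, $i\ge2$, are constant. Thus $h$ has form (L).

Otherwise $Z:=\{\mu=\nu=0\}$ is a nonempty affine subspace of codimension two.
For $c\in Z$, apply \eqref{eq:sym} to the homothety with center $c$ and ratio
two. This gives $h(c+2y)-h(c)=2^k\bigl(h(c+y)-h(c)\bigr)$, so $h(c+y)-h(c)$ is
homogeneous of degree $k$ in $y$. By Euler's identity, this homogeneity is
equivalent to the condition that
\begin{equation}\label{eq:euler}
(y-c)^\top\nabla h(y)-k\,h(y)\quad\text{is constant in }y .
\end{equation}
Subtracting \eqref{eq:euler} for two points $c,c'\in Z$ shows that
$\partial_{c-c'}h$ is constant. It is zero, because $\nabla h(c)=0$. So the
rational subspace $\{d:\partial_dh\equiv0\}$ has codimension at most two, and
$h$ is a polynomial in two rational linear forms. Finally, \eqref{eq:euler} is
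a solvable rational linear system in $c$, so it has a rational solution $c^*$.
Then $h-h(c^*)$ has form (H), and the constant $h(c^*)$ is absorbed into
$\phi$.
\end{proof}

The last lemma is used to show that $\phi$ is monotone. It is needed again in
Section~\ref{sec:pes}.

\begin{lemma}\label{lem:line}
Let $h$ be standard, let $\phi$ be a nonconstant polynomial, and let
$\phi\circ h$ be quasiconvex on a ball around $y$. If $h$ is constant on the
line $y+\R d$, then $\partial_dh\equiv0$.
\end{lemma}

\begin{proof}
The claim is immediate for ridges, so assume that $h$ is not a ridge. In form
(L) we then have $\deg\psi\ge2$. Constancy on the line forces first $\ell_1$
and then $\ell_2$ to be constant along $d$, as required.

In forms (Q) and (H), suppose that $\partial_dh\not\equiv0$. We first find a
vector $e$ such that
\begin{equation}\label{eq:exp}
h(y+sd+te)-h(y)=\kappa\,t^i(s-s_0)^j+O(t^{i+1}),
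\qquad\kappa\ne0,\quad i,j\ge1 .
\end{equation}
In form (Q), with Hessian $Q$, we have $\partial_dh(z)=d^\top Q(z-y)$. So
$e:=Qd$ is nonzero, and \eqref{eq:exp} holds with $i=j=1$.

In form (H), let $\pi=(\ell_1,\ell_2)$, and let a bar denote the image under
its linear part. Then $\bar d\ne0$, and $H$ is constant on the line
$\pi(y)+\R\bar d$. If this line missed the origin, then $H$ would be a multiple
of a power of a linear form, and $h$ would be a ridge. Hence
$\pi(y+sd)=(s-s_0)\bar d$ for some $s_0$, and $H(\bar d)=0$. Choose $e$ with
$\bar e$ independent of $\bar d$. Then $h(y+sd+te)$ is a homogeneous polynomial
in $s-s_0$ and $t$. It is divisible by $t$, and it is not a constant multiple
of a power of $t$. This gives \eqref{eq:exp}.

Expanding $\phi$ at $h(y)$ shows that \eqref{eq:exp} also holds for
$\phi\circ h$, with other values of $\kappa$, $i$ and $j$. Let $S$ be a short
interval near $0$ that does not contain $s_0$. For small $\varepsilon>0$, the
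functions
\[
(s,t)\mapsto\varepsilon^{-i}
\bigl(\phi(h(y+sd+\varepsilon te))-\phi(h(y))\bigr)
\]
are quasiconvex on $S\times[-1,1]$. So is their pointwise limit
$g(s,t)=\kappa t^i(s-s_0)^j$.

If $g\le0$ on this rectangle, then $t=0$ is a strict maximizer of $g(s,\cdot)$,
which is impossible. Otherwise $g>0$ on one of the halves $t>0$ and $t<0$. On
that half, $\log g$ is strictly concave. The half contains two distinct points
with the same value of $g$, and their midpoint has a larger value. This again
contradicts quasiconvexity.
\end{proof}

\begin{theorem}\label{th:hard}
Under Assumption \textup{A1}, if $f$ is not tame, then \OBP{} and \PBP{} are
NP-hard. This holds even when $m_f=2n$, the matrix $G_f$ depends only on $f$
and $D$, and there are no coupling constraints.
\end{theorem}

\begin{proof}
We assume that $f$ is not hard and show that it is tame.

Let $f=\phi(a^\top y)$ be a ridge. Every interior point of $a^\top D$ equals
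$a^\top c$ for some $c\in\inte D$. Lemma~\ref{lem:tie}, applied to the line
$c+\R a$, gives (T1).

From now on, let $f$ not be a ridge. If $f$ were not quasiconvex on $D$, some
segment in $D$ would contain a point with a larger value than both endpoints.
By continuity, we could take the segment in $\inte D$. The restriction of $f$
to it would have a strict local maximizer in its relative interior, contrary to
Lemma~\ref{lem:tie}. So $f$ is quasiconvex on $D$.

Let $\Omega:=\{y\in\inte D:\nabla f(y)\ne0\}$. By quasiconvexity,
$\partial_v^2f(y)\ge0$ whenever $y\in\Omega$ and $\partial_vf(y)=0$. Suppose
that equality always holds. Writing a level set locally as a graph and
differentiating twice shows that it is flat at each of its points in $\Omega$.
The polynomial $f$ is then constant on the whole hyperplane
$y+\nabla f(y)^\perp$, for each $y\in\Omega$. Two such hyperplanes with
different values of $f$ are disjoint, hence parallel. Fixing $y^1\in\Omega$, we
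see that $\nabla f$ is parallel to $\nabla f(y^1)$ on the nonempty open set
$\{y\in\Omega:f(y)\ne f(y^1)\}$. So $f$ is a ridge, a contradiction.

Hence \eqref{eq:point} holds for some $y^0\in\inte D$ and $v\in\R^n$. By the
implicit function theorem, we may perturb both so that $v$ is rational. For
rational $v'$ near $v$ and $y$ near $y^0$, we have $y\in\inte D$ and
$\partial_{v'}^2f(y)>0$. If also $\partial_{v'}f(y)=0$, then
Lemma~\ref{lem:polar} shows that $\partial_{v'}f$ vanishes on an open piece of
a hyperplane through $y$, and thus on all of it. By Lemma~\ref{lem:rigid},
$f=\phi\circ h$ with $h$ standard. Clearly $h$ is not a ridge.

It remains to show that $\phi$ is strictly monotone on the interval $h(D)$.
Suppose that $c\in\inte h(D)$ is a local extremum of $\phi$, and choose
$p,q\in\inte D$ with $h(p)<c<h(q)$. A point of $[p,q]$ with $h=c$ is a strict
local extremum of $f$ on this segment, of the same kind as $c$. By
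quasiconvexity, it is not a maximizer. So $\phi$ has no local maximizer in
$\inte h(D)$, and $c$ is its unique global minimizer on $h(D)$.

The set $K:=\{y\in D:h(y)=c\}$ is then the set of minimizers of $f$ on $D$, so
it is convex. It meets $\inte D$. It also meets every small translate of
$[p,q]$, so $\dim K\ge n-1$. The polynomial $h$ is constant on the affine hull
of $K$. By Lemma~\ref{lem:line}, $\partial_dh\equiv0$ for all $d$ in a
hyperplane, so $h$ is a ridge, a contradiction.

Thus $\phi$ is strictly monotone on $h(D)$. Replacing $h$ by $-h$ if necessary,
we may assume that it is increasing. Then $h$ is quasiconvex on $D$, and (T2)
holds.
\end{proof}

\begin{corollary}\label{cor:opt}
Suppose that $\mathrm P\ne\mathrm{NP}$ and that Assumption \textup{A1} holds.
\begin{itemize}
\item[(a)] If $f$ is not a polynomial in two linear forms, then \OBP{} is
polynomially solvable if and only if $f=\phi\circ h$, where $h$ is a rational
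quadratic that is quasiconvex on $D$, and the polynomial $\phi$ is strictly
increasing on $h(D)$.
\item[(b)] If $f$ has degree at most two, then \OBP{} is polynomially solvable
if and only if $f$ is a ridge or is quasiconvex on $D$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorems~\ref{th:opt} and~\ref{th:hard}. For (a), ridges and the forms
(H) and (L) are polynomials in two linear forms. For (b), a ridge of degree at
most two satisfies (T1). Any other quasiconvex quadratic satisfies (T2) with
$h=f$. Conversely, (T2) implies that $f$ is quasiconvex.
\end{proof}

The hard entries of Table~\ref{tab:ex} can be checked directly.
Lemma~\ref{lem:tie} applies to $y_1(y_1-3)^2$ at $y_1=1$, and to $y_1y_2$ at
$(1,1)$. Lemma~\ref{lem:polar} applies to $y_1^4+y_2^2$ with $v=(1,-1)$, where
the zero set is $y_2=2y_1^3$. With $v=(1,1,-1)$, it applies to
$y_1^4+y_2^4+y_3^4$ and to $-y_1y_2y_3$. The zero sets are then
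$y_3^3=y_1^3+y_2^3$ and $y_3(y_1+y_2)=y_1y_2$.

\section{Complexity of Pessimistic Bilevel Programs}\label{sec:pes}

Theorem~\ref{th:hard} already covers \PBP{} for objectives that are not tame.
We now classify the tame ones.

\subsection{Polynomial-Time Solvability}

\begin{theorem}\label{th:pes}
Under Assumption \textup{A1}, if $f$ is tame, then \PBP{} is polynomially
solvable in each of the following cases: \textup{(a)} $m_f$ is fixed;
\textup{(b)} $|J|$ is fixed; \textup{(c)} $f$ has no level triangle.
\end{theorem}

\begin{proof}
Let $x\in X$. We claim that every $y\in R(x)$ satisfies \eqref{eq:J0} if and
only if there is a set $I$ of bounded size such that
\begin{equation}\label{eq:cert}
R_I(x)\cap Y(x)\ne\emptyset\quad\text{and}\quad
\text{every $y\in R_I(x)$ satisfies \eqref{eq:J0}.}
\end{equation}
Sufficiency follows from \eqref{eq:relax}. For necessity in case (a), let $I$
contain all constraints. In case (b), apply Lemma~\ref{lem:helly} to the
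polyhedron defined by the $|J|+1$ inequalities \eqref{eq:J0}. In case (c), $f$
is constant on each of the at most two compact convex sets that form $R(x)$, so
each of them is a segment or a point. The convex hull of $R(x)$ therefore has
at most four vertices and is an intersection of at most $2n+4$ halfspaces. All
its points satisfy \eqref{eq:J0}, and we apply Lemma~\ref{lem:helly} to it.
This proves the claim.

Enumerate the polynomially many sets $I$. Fix one of them, let $G$ consist of
the rows of $G_f$ indexed by $I$, and compute $\Gamma_G$ by
Lemma~\ref{lem:graph}. For $j\in J_0$, the set
\[
E_j:=\{(w,\tau):g_j^\top y\le\tau\text{ for all }y\in R_G(w)\}
\]
is the complement of a projection of
$\{(w,\tau,y):(w,y)\in\Gamma_G,\ g_j^\top y>\tau\}$. So it has a short
description over the same field as $\Gamma_G$. Each inequality in this
description compares either $\tau$ with an affine function $\alpha(w)$, or an
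affine function $\beta(w)$ with zero.

Partition $\R^{|I|}$ into cells according to the signs of all functions $\beta$
and of all differences $\alpha-\alpha'$ of functions that belong to the same
$j$. This is an arrangement of $O(|J_0|)$ hyperplanes in bounded dimension. It
has polynomially many cells, which can be listed by adding one hyperplane at a
time and using F2.

For each $w$, the fiber $\{\tau:(w,\tau)\in E_j\}$ is empty, all of $\R$, or a
closed half-line $[\alpha(w),\infty)$ for one of the functions $\alpha$. On a
cell, the signs of the $\beta$ and the order of the $\alpha$ do not change.
Hence the same alternative, with the same $\alpha$, holds throughout the cell,
and it can be read off at a sample point.

Substitute $w=(b_f-A_fx)_I$ and $\tau=b_j-a_j^\top x$. Once $w$ is restricted
to a cell, the second condition in \eqref{eq:cert} becomes a linear system in
$x$. With an auxiliary variable $y$, the first condition reads
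$(w,y)\in\Gamma_G$ and $y\in Y(x)$, which is a disjunction of boundedly many
linear systems. After adding $x\in X$, we obtain polynomially many systems,
each over a field of bounded degree. They are decided by F2.
\end{proof}

\subsection{NP-Hardness Result}

\begin{theorem}\label{th:triangle}
Under Assumption \textup{A1}, if $f$ is tame and has a level triangle, then
\PBP{} is strongly NP-hard.
\end{theorem}

\begin{proof}
The triangle need not be rational, so we first replace it. Let $D'$ be the
smallest face of $D$ that contains it. The barycenter of the triangle lies in
the relative interior of $D'$. Let $V$ be the space of directions in the affine
hull of $D'$ along which the restriction of $f$ to this hull is invariant. It
is a rational subspace.

We claim that $V$ contains the directions of the triangle. This is clear if $f$
is a ridge. Under (T2), $h$ is constant on the plane of the triangle. In
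rational coordinates on the affine hull of $D'$, the restriction of $h$ is
again standard, and Lemma~\ref{lem:line} at the barycenter gives the claim. So
$\dim V\ge2$. Take a rational point in the relative interior of $D'$ and two
short, independent rational vectors in $V$. They span a fixed rational
parallelogram in $D$ on which $f$ is constant.

We reduce from the independent set problem \cite{GJ}. Let the graph have
vertices $1,\dots,N$. The set $X$ consists of all $x\in[0,1]^N$ with
$x_i+x_j\le1$ for every edge $\{i,j\}$, and the leader minimizes $-\sum_kx_k$.
Confine the follower to the parallelogram, and parametrize it affinely by
$(s,t)\in[0,N]\times[0,N^2]$. For $k=1,\dots,N$, add the follower constraints
\[
2ks-t\le k^2+x_k,\qquad 2ks-t\le k^2+1-x_k,
\]
and the coupling constraint $2ks-t\le k^2$. The point $(0,0)$ is always
feasible for the follower, so A1 holds. Also $R(x)=Y(x)$.

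Put $\delta_k:=\min\{x_k,1-x_k\}\in[0,\frac12]$. If $\delta_k=0$, then the
$k$-th coupling constraint is one of the follower's constraints. Conversely,
the point $(s,t)=(k,k^2-\delta_k)$ lies in $Y(x)$, since for every $i$ it
satisfies
\[
2is-t=i^2-(i-k)^2+\delta_k\le i^2+\delta_i .
\]
At this point, the $k$-th coupling constraint reads $\delta_k\le0$. Thus the
coupling constraints hold on all of $R(x)$ exactly when $x$ is binary. The
optimal value is therefore minus the independence number of the graph. All
numerators and denominators in the instance are polynomially bounded in $N$.
\end{proof}

\begin{corollary}\label{cor:pes}
Under Assumption \textup{A1}, \PBP{} is polynomially solvable if $f$ is tame
and has no level triangle, and it is NP-hard otherwise.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:hard}, \ref{th:pes} and~\ref{th:triangle}.
\end{proof}

For linear followers, Theorems~\ref{th:pes} and~\ref{th:triangle} give the
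dimension at which the hardness found in \cite[Theorem~3]{KP} begins. For
$f=0$, \PBP{} is polynomially solvable when $n=1$ and strongly NP-hard when
$n\ge2$. For a nonconstant linear $f$, it is polynomially solvable when $n\le2$
and strongly NP-hard when $n\ge3$.

\section{Conclusion}\label{sec:concl}

We have classified all fixed polynomial follower objectives in bilevel programs
with linear constraints and a linear leader objective, under Assumption A1. A
tame follower reacts piecewise linearly to the right-hand sides, and this leads
to a polynomial algorithm in the optimistic setting. For any other follower, a
minimizer or a tie between minimizers moves along a curved set, and this alone
makes the problem NP-hard. Unless $\mathrm P=\mathrm{NP}$, the convex quadratic
case of \cite{KP} therefore extends only to increasing transformations of
quasiconvex quadratics and to three families of functions of at most two linear
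forms. In the pessimistic setting, the only further obstruction is a level
triangle.

Two questions are left open. First, the reductions behind Theorem~\ref{th:hard}
use exponentially small perturbations, and we have not determined which of the
hard objectives admit good approximation algorithms. Second,
Lemma~\ref{lem:rigid} uses that $f$ is a polynomial. A classification of
semialgebraic objectives would have to account for further examples, such as
convex piecewise linear functions.

\begin{thebibliography}{99}\small

\bibitem{AP} I.~V. Arzhantsev and A.~P. Petravchuk. Closed polynomials and
saturated subalgebras of polynomial algebras. \emph{Ukrainian Mathematical
Journal} 59 (2007), 1783--1790.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real
Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{Beling} P.~A. Beling. Exact algorithms for linear programming over
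algebraic extensions. \emph{Algorithmica} 31 (2001), 459--478.

\bibitem{Blaschke} W.~Blaschke. \emph{Kreis und Kugel}. Veit, Leipzig, 1916.

\bibitem{BJO} M.~Bodirsky, P.~Jonsson and T.~von Oertzen. Essential convexity
and complexity of semi-algebraic constraints. \emph{Logical Methods in Computer
Science} 8(4) (2012).

\bibitem{Bolte} J.~Bolte, Q.-T. Le, E.~Pauwels and S.~Vaiter. Geometric and
computational hardness of bilevel programming. arXiv:2407.12372, 2024.

\bibitem{BD} C.~Buchheim and L.~T. Duer. Parameterized complexity of bilevel
linear optimization. arXiv:2612.28938, 2026.

\bibitem{Deng} X.~Deng. Complexity issues in bilevel linear programming. In
\emph{Multilevel Optimization: Algorithms and Applications}, Kluwer, 1998,
149--164.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and
Intractability}. Freeman, 1979.

\bibitem{Gorman} W.~M. Gorman. On a class of preference fields.
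\emph{Metroeconomica} 13 (1961), 53--56.

\bibitem{KP} S.~S. Ketkov and O.~A. Prokopyev. On the complexity of bilevel
linear and quadratic programs in fixed dimensions. arXiv preprint, first posted
November 2025.

\bibitem{Liu} Y.-H. Liu and T.~H. Spencer. Solving a bilevel linear program
when the inner decision maker controls few variables. \emph{European Journal of
Operational Research} 81 (1995), 644--651.

\bibitem{Matsui} T.~Matsui. NP-hardness of linear multiplicative programming
and related problems. \emph{Journal of Global Optimization} 9 (1996), 113--119.

\bibitem{PV} P.~M. Pardalos and S.~A. Vavasis. Quadratic programming with one
negative eigenvalue is NP-hard. \emph{Journal of Global Optimization} 1 (1991),
15--22.

\bibitem{Schinzel} A.~Schinzel. \emph{Polynomials with Special Regard to
Reducibility}. Cambridge University Press, 2000.

\bibitem{SC} N.~Sugishita and M.~Carvalho. Complexity of bilevel linear and
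bilevel pricing problems with a single upper-level variable. arXiv:2510.21126,
2025.

\end{thebibliography}
\end{document}
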